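\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear,semicolon]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\dist}{\mathrm{dist}}

\title{List-Level Alignment Is Rigid:\\
Domain Adaptation Bounds for Ranking without the Joint Risk}
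\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard bounds for invariant representation learning contain the minimum joint
risk of the learned features. This term cannot be observed, and aligning the features
can make it large. We show that list-level alignment, proposed for ranking by Xian et
al., controls this term. Suppose that target items arise from source items through an
unknown, possibly noisy and discontinuous transformation. For a generic smooth source
and every measurable itemwise encoder, the target and source risks differ by at most a
constant times the list-level Wasserstein distance. In the same setting, no method that
sees only the item-level target distribution beats random ranking in the worst case.
The bound follows from a rigidity theorem: aligning lists to accuracy $\delta$
determines the joint law of the true and the encoded items to accuracy $O(\delta)$, up
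to a compact Lie group of symmetries, although the items themselves may move by order
$\sqrt\delta$. We characterize exactly the smooth sources for which this holds. We also
obtain $n^{-1/2}$ rates from unlabeled lists, minimax optimality among all unsupervised
methods, and guarantees under domain-specific nuisance and under shifts in the
distribution of relevance scores.
\end{abstract}

\section{Introduction}

\textit{Unsupervised domain adaptation} asks for a model that performs well on a target
domain when labels are available only on a source domain. A common strategy is to learn
an encoder $g$ under which the two domains have the same feature distribution, and to
train a head $h$ on the source features~\citep{ganin16}. The analyses that accompany
this strategy~\citep{bendavid07,shen18} give bounds of the form
\begin{equation}\label{eq:old}
  \calR_T(h\circ g)\le \calR_S(h\circ g)+C\,W_1(\mu_S^Z,\mu_T^Z)+\lambda_g^*,
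\end{equation}
where $\lambda_g^*$ is the least combined source and target risk of a head on the
features of $g$. Training reduces the first two terms. The third depends on the target
labels and on the encoder that training happens to find, and it can be large for an
encoder that aligns the domains perfectly~\citep{zhao19,johansson19}. So
\eqref{eq:old} does not say that alignment produces transfer.

For ranking, \citet{xian23} distinguished \textit{item-level alignment}, which matches
the pooled distributions of items, from \textit{list-level alignment}, which matches the
distributions of whole lists. They observed that the latter transfers better, and stated
a bound of the form \eqref{eq:old} for it.\footnote{We do not use their bound. Its proof
treats the two domains as having the same labeling function on the feature space, and
some such condition is needed. If both domains consist of the orderings of one list,
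with scores $(1,1,0)$ on the source and $(1,0,0)$ on the target, then heads that approach
the rank assignment $(2,1,3)$ make the right side of \eqref{eq:old} tend to $0$ while
losing $1/2$ in target reciprocal rank.} That bound still contains $\lambda_g^*$, so it
leaves open why matching lists should lead to the \textit{right} encoder when matching
items does not. They also named two directions for further work: shifts in the
ground-truth scores, and features that are specific to one domain.

In this paper, we answer the first question and treat both directions. We use a property
of their architecture that their analysis does not use: the discriminator sees whole
lists, but the encoder sees one item at a time. An itemwise encoder can scramble items
in many ways without changing their pooled distribution. To preserve the distribution of
lists, it must also preserve which items occur together, and it cannot restore dependence
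between items once it has discarded it. We prove that this forces the encoder to be close
to a symmetry of the source, and that generic sources have no symmetry except the
identity (Section~\ref{sec:rigid}). When the target is an unknown itemwise re-encoding of
such a source, we obtain
\begin{equation}\label{eq:new}
  |\calR_T(h\circ g)-\calR_S(h)|\le C\,W_1(\mu_S^Z,\mu_T^Z)
  \qquad\text{for every measurable itemwise } g,
\end{equation}
where $\calR_S(h)$ is the risk of $h$ on the source features and $C$ depends on neither
$g$ nor the re-encoding (Section~\ref{sec:bound}). Neither overlap between the domains
nor paired examples are needed.

The main difficulty is the linear rate. Spectral perturbation arguments locate the
encoded items to within $\sqrt\delta$ in root mean square, where $\delta$ is the
alignment error, and this cannot be improved. We show that the first-order effect of
these displacements on every smooth listwise statistic cancels, also for sources with
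repeated singular values and continuous symmetries. Section~\ref{sec:limits} shows that
no method can avoid the loss caused by symmetries, that item-level alignment gives no
guarantee, and that a reweighted form of list-level alignment tolerates shifts in the
scores.

\section{Problem Setup}\label{sec:setup}

A source example is a list of $\ell\ge2$ feature vectors $Z=(Z_1,\dots,Z_\ell)$,
$Z_i\in\RR^k$, with scores $Y\in\RR_{\ge0}^\ell$, where the pairs $(Z_i,Y_i)$ are
exchangeable. The features are the outputs of a source encoder, which we regard as fixed.
We write $\mu_S^Z$ for the law of $Z$, $\nu$ for the law of $Z_1$, and $\calZ$ for the
support of $\nu$. A target example $(X,Y)\sim\mu_T$ has items in a standard Borel space
$\calX$. An \textit{encoder} is any measurable $g:\calX\to\calZ$. Maps on items act on
lists coordinatewise, and $\mu_T^Z$ is the law of the list $g(X)$.

A ranking metric $u(r,y)\in[0,1]$ evaluates a rank assignment $r\in S_\ell$ against
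scores $y$, and is unchanged when the items are renumbered. Reciprocal rank, NDCG and
average precision are examples. A \textit{head} $h$ assigns to each $z\in\RR^{k\ell}$ a
distribution $(h_r(z))_{r\in S_\ell}$. Its target risk is
\[
  \calR_T(h\circ g)=\E_{\mu_T}\sum_{r}h_r(g(X))\Big(\max_{r'}u(r',Y)-u(r,Y)\Big).
\]
Its source risk is $\calR_S(h)=\E\sum_r h_r(Z)\epsilon_r(Z)$, where
$\epsilon_r(z)=\E[\max_{r'}u(r',Y)-u(r,Y)\mid Z=z]$. By exchangeability,
$\E\epsilon_r(Z)$ does not depend on $r$. We call this number $\calR_{\rm rand}$, the
risk of random ranking.

\paragraph{Measuring Alignment.}
Fix an integer $s\ge1$. Let $\|f\|_s$ be the largest supremum norm of a partial
derivative of $f$ of order at most $s$. Derivatives of order $s-1$ need only be
Lipschitz, so $\|\cdot\|_1$ is a bounded-Lipschitz norm. We call $f$ \textit{smooth} if
all these norms are finite; a polynomial is made smooth by a cutoff outside the compact
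set of interest. For laws on lists, define
\[
  D_s(\mu,\mu')=\sup_{\|f\|_s\le1}\Big|\int f\,d\mu-\int f\,d\mu'\Big| .
\]
Since $D_s\le D_1\le\sqrt{k\ell}\,W_1$, a bound in $D_s$ implies one in the Euclidean
Wasserstein distance.

\paragraph{Domain Adaptation.}
Adaptation is impossible without some relation between the domains~\citep{bendavid10}.
Work on domain mapping usually takes the target to be an unknown invertible image of the
source~\citep{gulrajani22,shrestha26}. We allow more, including noise that is shared
within a list. Fix $c\in\{1,\dots,\ell-1\}$, and call $V=(Z_2,\dots,Z_{c+1})$ the
\textit{context} of the first item.

\begin{definition}[Re-encoding]\label{def:re}
A random list $X$ is a \textit{$\rho$-re-encoding} of $Z$ if the pairs $(Z_i,X_i)$ are
exchangeable and
\begin{enumerate}[label=(\roman*),nosep]
\item for every $I\subseteq[\ell]$, the conditional law of $(X_i)_{i\in I}$ given $Z$
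depends only on $(Z_i)_{i\in I}$;
\item for all bounded $A=f(X_1)$ and $B=f'(X_2,\dots,X_{c+1})$, the residuals
$\xi=A-\E[A\mid Z]$ and $\xi'=B-\E[B\mid Z]$ satisfy
$|\E\xi\xi'|\le\rho\|\xi\|_{L^2}\|\xi'\|_{L^2}$.
\end{enumerate}
If moreover $X$ and $Y$ are independent given $Z$, we call the law of $(X,Y)$ a
$\rho$-re-encoding of the source. For an arbitrary target, $\eta$ denotes the total
variation distance from $\mu_T$ to the set of these laws.
\end{definition}

The case $\rho=0$ contains $X_i=\psi(Z_i,\omega_i)$ for every measurable $\psi$ and
i.i.d.\ noise $\omega_i$, as when each document is rewritten in another language.
Positive $\rho$ allows a domain-specific nuisance that is correlated within a list, such
as a shared style. Unlike $\lambda_g^*$, the numbers $\rho$ and $\eta$ do not involve
$g$. They are also the same for all invertible source encoders.

\section{Rigidity of List-Level Alignment}\label{sec:rigid}

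We first describe the sources that we consider, and then state the rigidity theorem,
which makes no reference to scores. All proofs are in the appendices.

\subsection{Contexts and Symmetries}

\begin{assumption}\label{ass:smooth}
The set $\calZ$ is a compact subset of a $C^\infty$ embedded submanifold
$\calM\subseteq\RR^k$, and is the closure of its interior in $\calM$. The law $\mu_S^Z$
has a smooth density $p$ with respect to $\nu^{\otimes\ell}$ that is positive on
$\calZ^\ell$.
\end{assumption}

Cubes, spheres and finite sets are allowed, and $\nu$ need not have a density. Let
$w(z,v)$ be the density of $(Z_1,V)$ with respect to $\nu^{\otimes(c+1)}$, obtained by
integrating $p$. Then $w(z,\cdot)$ is the density of the context of the item $z$. The
next assumption says that different items have different contexts. It is weakest for
$c=\ell-1$, and in that form we will see that it is necessary.

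\begin{assumption}\label{ass:sep}
There is $\kappa>0$ such that
$\int|w(z,v)-w(z',v)|\,d\nu^{\otimes c}(v)\ge\kappa\|z-z'\|$ for all $z,z'\in\calZ$.
\end{assumption}

Define $Ta(V)=\E[a(Z_1)\mid V]$, with adjoint $T^*b(Z_1)=\E[b(V)\mid Z_1]$. Both are
integral operators with smooth kernels. Hence they are compact on $L^2$, and they map
$L^2$ boundedly into each norm $\|\cdot\|_s$. Let $1=\theta_1\ge\theta_2\ge\cdots\ge0$ be
the singular values, padded with zeros. For $\theta_j>0$, let $\phi_j,\chi_j$ be smooth
orthonormal singular functions, so that $T\phi_j=\theta_j\chi_j$ and
$T^*\chi_j=\theta_j\phi_j$.

\begin{lemma}\label{lem:embed}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:sep}, there are $N$ with
$\theta_N>\theta_{N+1}$ and a smooth $\Psi:\RR^N\to\RR^k$ such that
$\Phi=(\phi_1,\dots,\phi_N)$ satisfies $\Psi\circ\Phi=\mathrm{id}$ on $\calZ$.
\end{lemma}

We fix such an $N$. Some changes of representation are invisible to any test on
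unlabeled lists:

\begin{definition}[Symmetries]
$G$ is the set of continuous $\sigma:\calZ\to\calZ$ for which the list $\sigma(Z)$ has
the same law as $Z$. A source satisfying both assumptions with $c=1$ is \textit{simple}
if $N$ can be chosen so that $\theta_1>\dots>\theta_{N+1}$ and $\int\phi_j^3\,d\nu\ne0$
for all $j\le N$.
\end{definition}

\begin{proposition}\label{prop:generic}
A simple source has $G=\{\mathrm{id}\}$. Fix $\ell\ge2$ and an item law $\nu$ whose
support is as in Assumption~\ref{ass:smooth} and has at least three points. Among the
densities $p$ that satisfy Assumption~\ref{ass:smooth} with this item law, the simple
ones form an open dense set in the norm $\|\cdot\|_s$.
\end{proposition}

\begin{example}\label{ex:query}
Let $\nu$ be as above, with mean zero, identity covariance and $\int z_j^3\,d\nu\neq0$
for all $j$. Draw a query vector $Q$ with mean zero and covariance
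$\mathrm{diag}(t_1,\dots,t_k)\succ0$, such that $|\langle Q,z\rangle|\le1/2$ on $\calZ$.
Given $Q$, draw the items independently with density $1+\langle Q,z\rangle$. For $c=1$ we
have $w(z,v)=1+\sum_jt_jz_jv_j$, so up to order $\Phi(z)=(1,z)$, with
$\theta_2=\max_jt_j$ and $\theta_N=\min_jt_j$. The source is simple if the $t_j$ are
distinct.
\end{example}

\subsection{The Rigidity Theorem}

If $X$ is a $\rho$-re-encoding of $Z$, then so is $Z'=g(X)$, for every encoder $g$.
Alignment constrains only the law of $Z'$, whereas transfer depends on the joint law of
$(Z,Z')$. The following theorem passes from the first to the second. For a function
$F(z,z')$, let $\|F\|_s^+$ be the largest $\|\cdot\|_s$ norm among $F$ and its first
partial derivatives in $z'$.

\begin{theorem}[Rigidity]\label{thm:rigid}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:sep}, $G$ is a compact Lie group of
smooth maps. For each $\rho<\theta_N$ there is $C$, depending only on $\mu_S^Z$, $c$, $s$
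and $\rho$, with the following property. Let $Z'\in\calZ^\ell$ be any $\rho$-re-encoding
of $Z$, and let $\delta$ be the distance $D_s$ between their laws. Then there is
$\sigma\in G$ such that
\begin{align}
  \E\|Z_1'-\sigma(Z_1)\|^2&\le C\delta,\label{eq:disp}\\
  |\E F(Z,Z')-\E F(Z,\sigma(Z))|&\le C\|F\|_s^+\,\delta
  \qquad\text{for all }F.\label{eq:joint}
\end{align}
\end{theorem}

Inequality \eqref{eq:disp} alone would give only $\sqrt\delta$ in \eqref{eq:joint}. Both
rates are optimal when $\calZ$ has more than one point. Indeed, replacing each item with
probability $t$ by a fresh draw from $\nu$ gives $\delta\le2\ell t$, while the left side
of \eqref{eq:disp} is at least $t$ times the variance of $\nu$; for \eqref{eq:joint},
take $F=\|z_1'-\sigma(z_1)\|^2$. For simple sources, $C$ is polynomial in explicit
parameters and it suffices to align pairs of items (Remark~\ref{rem:explicit}).

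The converse below shows that Theorem~\ref{thm:rigid} covers every smooth source for
which its conclusion is true.

\begin{theorem}[Converse]\label{thm:converse}
Under Assumption~\ref{ass:smooth}, suppose there is $C$ such that every $0$-re-encoding
$Z'\in\calZ^\ell$ satisfies \eqref{eq:disp} for some measurable map $\sigma$. Then
Assumption~\ref{ass:sep} holds with $c=\ell-1$.
\end{theorem}

\section{Generalization Bound for Ranking without the Joint Risk}\label{sec:bound}

To apply \eqref{eq:joint} to the risk, we need some regularity of the scores and of the
head.

\begin{assumption}\label{ass:reg}
There is $L\ge1$ with $\|\epsilon_r\|_s\le L$ for all $r$, and the head satisfies
$\|h\|:=\max_{|\alpha|\le s+1}\sup_z\sum_r|\partial^\alpha h_r(z)|<\infty$.
\end{assumption}

For $s=1$, the first condition follows from the Lipschitz conditions that \citet{xian23}
place on the metric and the scores. The second holds for their Plackett--Luce
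randomization of a linear scoring layer, and for that of any smooth listwise scorer. The
encoder remains unrestricted.

\begin{theorem}\label{thm:da}
Let Assumptions~\ref{ass:smooth}, \ref{ass:sep} and~\ref{ass:reg} hold, and let
$\rho<\theta_N$. There is $C$, depending only on $\mu_S^Z$, $c$, $s$ and $\rho$, such
that for every target domain and every encoder $g$ there is $\sigma\in G$ with
\[
  |\calR_T(h\circ g)-\calR_S(h\circ\sigma)|
  \le CL\|h\|\big(D_s(\mu_S^Z,\mu_T^Z)+\eta\big)\qquad\text{for all heads }h.
\]
\end{theorem}

For a generic source, $\sigma$ is the identity, and $\eta=0$ gives \eqref{eq:new}.

\begin{corollary}[Wasserstein Bound]\label{cor:w1}
If also $G=\{\mathrm{id}\}$, then for every measurable $g:\calX\to\RR^k$,
\[
  |\calR_T(h\circ g)-\calR_S(h)|\le CL\|h\|\big(W_1(\mu_S^Z,\mu_T^Z)+\eta\big).
\]
In particular, $\lambda_g^*\le2\calR_S(h)+CL\|h\|(W_1(\mu_S^Z,\mu_T^Z)+\eta)$ for every
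head $h$.
\end{corollary}

The Wasserstein distance between laws on $\RR^{k\ell}$ is costly to estimate. Because
Theorem~\ref{thm:da} holds for every $s$, it can be replaced by a maximum mean
discrepancy~\citep{gretton12}. Let $s>k\ell/2$, and let $\MMD$ refer to the Mat\'ern
kernel whose reproducing kernel Hilbert space is the Sobolev space $H^s(\RR^{k\ell})$.

\begin{corollary}[Finite Samples]\label{cor:n}
In Theorem~\ref{thm:da}, let $G=\{\mathrm{id}\}$ and $s>k\ell/2$. Given $n$ i.i.d.\
unlabeled lists from each domain, let $\hat g$ minimize the MMD between the empirical
feature laws over a finite class $\calG$ of encoders. With probability at least
$1-\zeta$, for all heads $h$,
\[
  \calR_T(h\circ\hat g)\le\calR_S(h)+CL\|h\|
  \bigg(\min_{g\in\calG}\MMD(\mu_S^Z,\mu_T^Z)+\eta
  +\sqrt{\frac{\log(2|\calG|/\zeta)}{n}}\bigg).
\]
\end{corollary}

If the target is a re-encoding that some $g\in\calG$ inverts, only the last term remains.
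Its dependence on $n$ and $|\calG|$ is that of the usual bound for selecting an encoder
with $n$ \textit{labeled} target lists.

\section{Optimality and Shifts in the Scores}\label{sec:limits}

\subsection{What Can Be Transferred}

Let $\calR_G$ be the infimum of $\calR_S(h)$ over measurable heads such that
$h\circ\sigma=h$ on $\calZ^\ell$ for all $\sigma\in G$. For trivial $G$, it is the Bayes
risk. A \textit{method} is any rule that receives the labeled source distribution and the
unlabeled target distribution, and returns a randomized ranker for target lists.

\begin{theorem}\label{thm:limits}
Let the source satisfy the assumptions of Theorem~\ref{thm:da}.
\begin{enumerate}[label=(\alph*),nosep]
\item Let $\rho<\theta_N$. For each $\varepsilon>0$ there are a head $h$ and a constant
$C_\varepsilon$, independent of the target and of $g$, such that
$\calR_T(h\circ g)\le\calR_G+\varepsilon+C_\varepsilon(D_s(\mu_S^Z,\mu_T^Z)+\eta)$.
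\item Over noiseless invertible re-encodings, every method has worst-case risk at least
$\calR_G$.
\item If $\nu$ has no atoms, then over the same targets, every method that uses only the
law of $X_1$ in place of the law of $X$ has worst-case risk at least $\calR_{\rm rand}$.
\item There are a $\theta_2$-re-encoding and an encoder with $\mu_T^Z=\mu_S^Z$ such that
$\calR_T(h\circ g)=\calR_{\rm rand}$ for all $h$.
\end{enumerate}
\end{theorem}

Exact alignment is feasible for invertible re-encodings. So by (a) and (b), their minimax
risk is $\calR_G$, and list-level alignment approaches it, whichever aligned encoder is
chosen. By (c), the gap between the two levels of alignment is generically the whole gap
between Bayes-optimal and random ranking. Part (d) shows that a nuisance can defeat
alignment once it is as strongly correlated within lists as the content is. The condition
$\rho<\theta_N$ is therefore sharp whenever $\theta_N=\theta_2$, as in
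Example~\ref{ex:query} with equal $t_j$.

\subsection{Reweighted List-Level Alignment}

A re-encoding preserves the distribution of scores. In classification, a change in that
distribution makes exact alignment harmful~\citep{zhao19}. We now let it change through
the mix of queries, while the items also undergo an unknown transformation.

Let there be $m$ query types, observed on the source but not on the target. Type $q$ has
a labeled list distribution $\mu_q$ whose features are i.i.d.\ with law $\nu_q$, and whose
conditional regrets $\epsilon_{r,q}$ satisfy Assumption~\ref{ass:reg}. Different types may
have entirely different score distributions. Put $\nu=\frac1m\sum_q\nu_q$, and suppose
that the densities $p_q=d\nu_q/d\nu$ are smooth, positive on $\calZ$, and linearly
independent in $L^2(\nu)$. For a probability vector $\alpha$, let
$\mu_\alpha=\sum_q\alpha_q\mu_q$, with feature law $\mu_\alpha^Z$ and risk
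$\calR_\alpha$. A target example is drawn from $\mu_\beta$ for an unknown $\beta$, and its
items are then passed independently through one unknown channel.

\begin{theorem}\label{thm:shift}
Let $\ell\ge3$, and let the uniform mixture of the $\mu_q$ satisfy
Assumptions~\ref{ass:smooth} and~\ref{ass:sep} with $G=\{\mathrm{id}\}$. For each
$a_0>0$ there is $C$ such that, for all $\alpha,\beta$ with entries at least $a_0$, all
channels, all encoders and all heads,
\[
  \|\alpha-\beta\|\le CD_s(\mu_\alpha^Z,\mu_T^Z),\qquad
  |\calR_T(h\circ g)-\calR_\alpha(h)|\le CL\|h\|D_s(\mu_\alpha^Z,\mu_T^Z).
\]
\end{theorem}

Thus a pair $(\alpha,g)$ that makes one unlabeled discrepancy small recovers both the
query mix and the target risk. The hypotheses on the features hold in
Example~\ref{ex:query} when $Q$ is uniform on $k+1$ affinely independent vectors and the
$t_j$ are distinct.

\section{Related Work}

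\paragraph{Invariant Representation Learning.}
Bounds with a joint risk go back to \citet{bendavid07}. Their weakness for learned
features was shown by \citet{zhao19} and \citet{johansson19}. Reweighting the source
during alignment is an idea of work on label shift, where guarantees assume invariant
class-conditional features~\citep{tachet20} or further conditions on the learned
encoder~\citep{kirchmeyer22}. List-level alignment is due to \citet{xian23}.

\paragraph{Identifiability of Domain Maps.}
Measure-preserving maps are a known obstruction to distribution
matching~\citep{moriakov20,xu26}, and parts (b) and (c) of Theorem~\ref{thm:limits} are
instances of it. \citet{gulrajani22} remove the obstruction for linear maps by conditions
on second and third moments. Our notion of a simple source adapts their conditions to
singular functions. For nonlinear maps, \citet{shrestha24} match several conditional
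distributions whose correspondence across the domains is given, and \citet{shrestha26}
use a sparse Jacobian and one paired example. Lists also supply conditional distributions,
one for each query, but here nothing indicates which source query corresponds to which
target query, and the encoder is unrestricted.

\paragraph{Spectral Methods for Co-occurrence.}
\citet{lovasz15} prove that the automorphism group of a pure graphon is compact, and
study it through eigenfunctions. This is the closest precedent for our description of
$G$. Their results concern exact automorphisms, whereas Theorem~\ref{thm:rigid} is a
stability statement with optimal rates for randomized maps. \citet{wang23} give conditions
under which unpaired discrete sequences determine a speech recognizer. \citet{yacobi25}
and \citet{balestriero26} match spectral embeddings across modalities and fix the
remaining rotation with paired examples; the latter bound the misalignment, up to
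rotation, by the mismatch of two kernels on a common space.

Several of our tools are classical: embedding by eigenfunctions~\citep{berard94}, the
monotonicity of maximal correlation under separate processing~\citep{witsenhausen75}, and
a stable form of Ky Fan's maximum principle~\citep[cf.][]{vu13}. The first half of the
proof of Theorem~\ref{thm:shift} is a three-view moment argument~\citep{anandkumar14},
of the kind that \citet{steinhardt16} used to estimate risk without labels. We know of no
earlier counterpart of the linear estimate \eqref{eq:joint} or of the characterization
given by Theorems~\ref{thm:rigid} and~\ref{thm:converse}.

\section{Conclusion}

When items are encoded separately and aligned jointly, unlabeled lists determine the
correspondence between the domains up to the symmetries of the source, and they determine
the target risk to the order of the alignment error. This removes the joint risk from the
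bound and separates list-level from item-level alignment.

The results have limits. The distance $\eta$ is an assumption on the domains that cannot be
checked without labels. The constant depends on the source features, and is explicit only
for simple sources. Features from which the query can be read off exactly, as may happen
with a cross-attention encoder, fall outside Assumption~\ref{ass:smooth}. Finally, we say
what an aligned encoder achieves, and not whether adversarial training finds one.

\appendix

\section{Proofs for Section~\ref{sec:rigid}}

Constants in $\lesssim$ and $O(\cdot)$ depend only on $\mu_S^Z$, $c$, $s$ and $\rho$
unless we say otherwise. To \textit{test} a function $f$ of the list is to use
$|\E f(Z')-\E f(Z)|\le\|f\|_s\delta$. Products, compositions with smooth maps, and
integration over some of the variables preserve finiteness of $\|\cdot\|_s$, with the
usual bounds.

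\begin{proof}[Proof of Lemma~\ref{lem:embed}]
If $b$ is orthogonal to all the $\chi_j$, then $T^*b=0$ almost everywhere. By continuity
it vanishes on $\calZ$. So do its derivatives tangent to $\calM$, because $\calZ$ is the
closure of its interior. Since $T^*$ is bounded from $L^2$ to $\|\cdot\|_1$, for every
$b\in L^2$ the expansion
\[
  \int w(z,v)b(v)\,d\nu^{\otimes c}(v)=T^*b(z)
  =\sum_j\theta_j\langle b,\chi_j\rangle\phi_j(z)
\]
holds on $\calZ$, together with its tangential derivatives. By Assumption~\ref{ass:sep},
any two points of $\calZ$ are therefore separated by some $\phi_j$. The assumption also
gives $\|\partial_ew(z,\cdot)\|_{L^1}\ge\kappa$ for unit tangent vectors $e$, first at
interior points and then, by continuity, on all of $\calZ$. So each such $(z,e)$ has some
$j$ with $\partial_e\phi_j(z)\ne0$.

The set of these $(z,e)$ is compact, so finitely many $\phi_j$ form an immersion at every
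point of $\calZ$. An immersion is locally injective, so they separate all distinct pairs
in a neighborhood of the diagonal of $\calZ^2$. The remaining pairs form a compact set and
are separated by finitely many more. Choose $N$ to include all these indices, with
$\theta_N>\theta_{N+1}$. Then $\Phi$ is injective and immersive on the compact set
$\calZ$, and hence embeds a neighborhood of $\calZ$ in $\calM$. Composing its inverse with
a tubular retraction and multiplying by a cutoff gives $\Psi$.
\end{proof}

The next lemma controls the symmetries that $\Phi$ turns into orthogonal matrices. Let
$\Gamma$ be the closed subgroup of those $O\in\mathrm{O}(N)$ for which the list
$O\Phi(Z)$ has the same law as $\Phi(Z)$, and let $\mathfrak g$ be its Lie algebra.

\begin{lemma}\label{lem:orbit}
There is a finite set $\mathcal P$ of polynomials on $(\RR^N)^\ell$ such that, for all
orthogonal $O$ and all antisymmetric $S$,
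\begin{align}
  \dist(O,\Gamma)&\lesssim\max_{P\in\mathcal P}|\E P(O\Phi(Z))-\E P(\Phi(Z))|,
  \label{eq:orbit1}\\
  \dist(S,\mathfrak g)&\lesssim\max_{P\in\mathcal P}
  \Big|\sum_i\E\langle\nabla_iP(\Phi(Z)),S\Phi(Z_i)\rangle\Big|.\label{eq:orbit2}
\end{align}
\end{lemma}

\begin{proof}
A compactly supported law is determined by its moments. So $\Gamma$ is the common zero set
in $\mathrm O(N)$ of the polynomials $O\mapsto\E P(O\Phi(Z))-\E P(\Phi(Z))$. By Hilbert's
basis theorem, the $P$ of degree at most some $d$ suffice. Let $\mathcal P$ be a basis of
these, and let $x$ be the functional $P\mapsto\E P(\Phi(Z))$ on their span. The group
$\mathrm O(N)$ acts linearly on such functionals, and $\Gamma$ is the stabilizer of $x$.
The orbit map of a smooth compact group action induces an embedding of the quotient by the
stabilizer~\citep[Chapter~21]{lee13}. An embedding of the compact manifold
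$\mathrm O(N)/\Gamma$ is bi-Lipschitz, which gives \eqref{eq:orbit1}. The differential of
$O\mapsto Ox$ at the identity is a linear map with kernel $\mathfrak g$, which gives
\eqref{eq:orbit2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
We may assume that $\delta$ is below a small constant, since otherwise both bounds hold
with $\sigma=\mathrm{id}$. Partition $[N]$ into \textit{blocks} on which $\theta_j$ is
constant. Let $\gamma>0$ be the minimum of $\theta_N-\rho$ and of the nonzero gaps
$\theta_n-\theta_{n+1}$, $n\le N$. Write $V'=(Z_2',\dots,Z_{c+1}')$.

\medskip\noindent\textit{Step 1: there is a block-diagonal orthogonal $O$ with}
\begin{equation}\label{eq:step1}
  \E\|\Phi(Z_1')-O\Phi(Z_1)\|^2\lesssim\delta.
\end{equation}
Let $H$ be the space of random variables $a(Z_1)+f(Z_1')$, and $\tilde H$ the space of
$b(V)+f(V')$, with $a,b$ square integrable and $f$ bounded. By
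Definition~\ref{def:re}(i), any $A\in H$ and $B\in\tilde H$ can be written as
$A=a(Z_1)+\xi$ and $B=b(V)+\xi'$, where $\xi,\xi'$ are residuals as in
Definition~\ref{def:re}(ii). Residuals are orthogonal to all functions of $Z$, so
$\E AB=\langle Ta,b\rangle+\E\xi\xi'$.

Let $n$ be the last index of a block. Let $\Pi_n$ and $\tilde\Pi_n$ be the orthogonal
projections onto the spans of $\phi_i(Z_1)$ and of $\chi_i(V)$, $i\le n$. Since
$\max(\theta_{n+1},\rho)\le\theta_n-\gamma$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:corr}
  \E AB\le\sum_{i\le n}\theta_i\langle A,\phi_i\rangle\langle B,\chi_i\rangle
  +(\theta_n-\gamma)\|A-\Pi_nA\|_{L^2}\|B-\tilde\Pi_nB\|_{L^2}.
\end{equation}

Testing $\phi_i\phi_j$ and $\chi_i\chi_j$ shows that the families
$(\phi_j(Z_1'))_{j\le N}$ and $(\chi_j(V'))_{j\le N}$ have Gram matrices $I+O(\delta)$.
Multiplying by the inverse square roots of these matrices yields orthonormal families
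$A_j\in H$ and $B_j\in\tilde H$, within $O(\delta)$ of the original ones. Testing
$\phi_j\chi_j$ then gives $\E A_jB_j=\theta_j+O(\delta)$.

Put $m_i=\sum_{j\le n}\langle A_j,\phi_i\rangle^2\le1$ and
$e=\sum_{j\le n}\|A_j-\Pi_nA_j\|_{L^2}^2=\sum_{i\le n}(1-m_i)$. Then
\[
  \sum_{i\le n}\theta_im_i+(\theta_n-\gamma)e\le\sum_{i\le n}\theta_i-\gamma e.
\]
The same holds for the analogous quantities $\tilde m_i,\tilde e$ of the $B_j$. Apply
$xy\le(x^2+y^2)/2$ to each product in \eqref{eq:corr} and sum over the pairs $(A_j,B_j)$,
$j\le n$:
\[
  \sum_{j\le n}\theta_j-O(\delta)\le\sum_{j\le n}\E A_jB_j
  \le\sum_{j\le n}\theta_j-\frac\gamma2(e+\tilde e).
\]
So $e\lesssim\delta$. The projection $\Pi_n'$ onto the span of $A_1,\dots,A_n$ satisfies
$\|\Pi_n'-\Pi_n\|_{\rm HS}^2=2e$. Subtracting the projections for consecutive blocks, we
find that each $A_j$ is within $O(\sqrt\delta)$ of its projection onto the span of the
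$\phi_i(Z_1)$ in its own block. Within a block, these projections have Gram matrix
$I+O(\delta)$. Orthonormalizing them as before gives \eqref{eq:step1}.

\medskip\noindent\textit{Step 2: the symmetry.}
For $P\in\mathcal P$, inequality \eqref{eq:step1} and the test $P\circ\Phi$ give
\[
  \E P(O\Phi(Z))=\E P(\Phi(Z'))+O(\sqrt\delta)=\E P(\Phi(Z))+O(\sqrt\delta).
\]
By \eqref{eq:orbit1}, inequality \eqref{eq:step1} therefore holds for some $O\in\Gamma$.

Each $O\in\Gamma$ preserves the support $\Phi(\calZ)$ of $\Phi(Z_1)$. Hence
$\sigma_O=\Psi\circ O\circ\Phi$ satisfies $\Phi\circ\sigma_O=O\Phi$ on $\calZ$ and belongs
to $G$. Conversely, for $\sigma\in G$, apply what we have proved to $Z'=\sigma(Z)$, for
which $\delta=0$. It gives $\sigma=\sigma_O$ almost everywhere for some $O\in\Gamma$, and
so everywhere on $\calZ$. Since the $\phi_j$ are linearly independent,
$O\mapsto\sigma_O$ is an isomorphism from $\Gamma$ onto $G$. The maps $\sigma_O$ are
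smooth, with norms bounded uniformly in $O$. Composition with $\sigma_O$ commutes with
$T^*T$, so all matrices in $\Gamma$ and in $\mathfrak g$ are block-diagonal.

Choose $O\in\Gamma$ to \textit{minimize} the left side of \eqref{eq:step1}, and let
$\sigma=\sigma_O$. As $\Psi$ is Lipschitz, \eqref{eq:disp} follows. For
\eqref{eq:joint}, replace $Z$ by $\sigma(Z)$ and $F(z,z')$ by $F(\sigma^{-1}(z),z')$. This
preserves all hypotheses and changes $\|F\|_s^+$ by at most a constant factor. So from now
on $\sigma=\mathrm{id}$, and the minimizer is $O=I$.

\medskip\noindent\textit{Step 3: the mean displacement is an infinitesimal rotation.}
For a function $f$ of the list, put $\Delta f=f(Z')-f(Z)$; a function written without
$\Delta$ is evaluated at $Z$. Write $\approx$ for equality up to $O(\delta)$. If
$\|f\|_s,\|f'\|_s\lesssim1$, then $\E|\Delta f\,\Delta f'|\lesssim\delta$ by
\eqref{eq:disp}. Since $\Delta(ff')=f\Delta f'+f'\Delta f+\Delta f\Delta f'$, testing
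$ff'$ gives
\begin{equation}\label{eq:anti}
  \E[f\,\Delta f']\approx-\E[f'\,\Delta f].
\end{equation}
Let $a$ be a function of the first item and $b$ a function of its context. By
Definition~\ref{def:re}(i), $\E[\Delta a\mid Z]$ is a function of $Z_1$, and
$\E[\Delta b\mid Z]$ is a function of $V$. Therefore
\begin{equation}\label{eq:move}
  \E[b\,\Delta a]=\E[(T^*b)\,\Delta a],\qquad \E[a\,\Delta b]=\E[(Ta)\,\Delta b].
\end{equation}
For $\|a\|_s\lesssim1$ and $j\le N$, we use \eqref{eq:move} and \eqref{eq:anti} in turn:
\begin{align*}
  \E[(T^*Ta)\Delta\phi_j]
  &=\E[(Ta)\Delta\phi_j]\approx-\E[\phi_j\Delta(Ta)]\\
  &=-\theta_j\E[\chi_j\Delta(Ta)]\approx\theta_j\E[(Ta)\Delta\chi_j]\\
  &=\theta_j\E[a\,\Delta\chi_j]\approx-\theta_j\E[\chi_j\Delta a]\\
  &=-\theta_j^2\E[\phi_j\Delta a]\approx\theta_j^2\E[a\,\Delta\phi_j].
\end{align*}
Thus $\E[((T^*T-\theta_j^2)a)\,\Delta\phi_j]\approx0$.

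Now let $f$ be a function of the first item with $\|f\|_s\lesssim1$ that is orthogonal to
the $\phi_i$ in the block of $j$. The equation $(T^*T-\theta_j^2)a=f$ has a solution with
$\|a\|_{L^2}\le\|f\|_{L^2}/(\gamma\theta_N)$. Its version $a=\theta_j^{-2}(T^*Ta-f)$ has
$\|a\|_s\lesssim1$, because $T^*T$ is smoothing. Hence $\E[f\Delta\phi_j]\approx0$.

The components inside the blocks remain. Define $J_{ji}=\E[\phi_i\Delta\phi_j]$ when $i,j$
lie in one block, and $J_{ji}=0$ otherwise. By \eqref{eq:anti},
$J\approx S:=(J-J^\top)/2$. Let $\Delta_i=\Phi(Z_i')-\Phi(Z_i)$. Take any
$f:\RR^k\to\RR^N$ and split its $j$-th coordinate into the component in the block of $j$
and the rest. With exchangeability, we obtain for every $i\in[\ell]$
\begin{equation}\label{eq:drift}
  \E\langle f(Z_i),\Delta_i\rangle
  =\E\langle f(Z_i),S\Phi(Z_i)\rangle+O(\|f\|_s\delta).
\end{equation}

\medskip\noindent\textit{Step 4: first-order expansion.}
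Let $\hat F(z,y)$ be a function of a list $z$ and of $y\in(\RR^N)^\ell$, with
$\|\hat F\|_s^+\le1$. Its gradient in $y$ is Lipschitz, so by Taylor's theorem and
\eqref{eq:step1},
\[
  \E\hat F(Z,\Phi(Z'))-\E\hat F(Z,\Phi(Z))
  \approx\sum_i\E\langle\nabla_{y_i}\hat F(Z,\Phi(Z)),\Delta_i\rangle.
\]
Since $\E[\Delta_i\mid Z]$ depends only on $Z_i$, we may replace the gradient by its
conditional expectation given $Z_i$, namely
$f_i(z_i)=\int\nabla_{y_i}\hat F(z,\Phi(z))\,p(z)\prod_{j\neq i}d\nu(z_j)$. This function
has $\|f_i\|_s\lesssim1$. So \eqref{eq:drift} yields
\begin{equation}\label{eq:expand}
  \E\hat F(Z,\Phi(Z'))-\E\hat F(Z,\Phi(Z))
  \approx\sum_i\E\langle\nabla_{y_i}\hat F(Z,\Phi(Z)),S\Phi(Z_i)\rangle.
\end{equation}

\medskip\noindent\textit{Step 5: the rotation is $O(\delta)$.}
Apply \eqref{eq:expand} to a multiple of $\hat F(z,y)=P(y)$, for $P\in\mathcal P$. The
left side is $O(\delta)$ by testing $P\circ\Phi$, so
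$\dist(S,\mathfrak g)\lesssim\delta$ by \eqref{eq:orbit2}. On the other hand, for
$\Xi\in\mathfrak g$ the function $t\mapsto\E\|\Phi(Z_1')-e^{t\Xi}\Phi(Z_1)\|^2$ is minimal
at $t=0$. As $\Xi$ is block-diagonal and antisymmetric, this gives
\[
  0=\E\langle\Delta_1,\Xi\Phi(Z_1)\rangle=\langle\Xi,J\rangle=\langle\Xi,S\rangle
\]
in the Frobenius inner product. So $S\perp\mathfrak g$, and
$\|S\|=\dist(S,\mathfrak g)\lesssim\delta$. The right side of \eqref{eq:expand} is
therefore $O(\delta)$ for every $\hat F$ with $\|\hat F\|_s^+\le1$. Finally,
$\hat F(z,y)=F(z,\Psi(y))$ has $\|\hat F\|_s^+\lesssim\|F\|_s^+$, and \eqref{eq:joint}
follows by scaling.
\end{proof}

\begin{remark}[Constants for Simple Sources]\label{rem:explicit}
For a simple source, Lemma~\ref{lem:orbit} is not needed. The matrix $O$ of Step~1 is
diagonal with entries $\pm1$. Testing $\phi_j^3$ gives
$|(O_{jj}-1)\int\phi_j^3\,d\nu|\lesssim\sqrt\delta$, so $O=I$ for small $\delta$. The
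matrix $J$ is diagonal, so $S=0$. All remaining tests involve at most two items, so
$\delta$ may be taken to be the distance between the laws of pairs. For fixed $s$, each
remaining estimate loses a factor polynomial in $\ell$, $k$, $N$, $1/\gamma$,
$\max_{j\le N}|\int\phi_j^3\,d\nu|^{-1}$, $\|w\|_s$, $\|\Psi\|_{s+1}$ and
$\max_{|\alpha|\le s}\sup_{z_1}\int|\partial_{z_1}^\alpha p|\,d\nu^{\otimes(\ell-1)}$.
Hence $C$ is polynomial in these quantities.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Fix distinct $z,z'\in\calZ$. Let $E,E'$ be small disjoint balls around them, and let
$\nu_E,\nu_{E'}$ be the normalized restrictions of $\nu$. Independently for each item,
replace an item in $E$ by a draw from $\nu_{E'}$ with probability $t/\nu(E)$, and an item
in $E'$ by a draw from $\nu_E$ with probability $t/\nu(E')$. The result $Z'$ is a
$0$-re-encoding. Let $(x,x')\sim\nu_E\otimes\nu_{E'}$, and let $f^i(x,v)$ denote $f$ with
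$x$ in position $i$ and $v$ in the other positions. For fixed balls and uniformly over
$\|f\|_1\le1$, as $t\to0$,
\[
  \E f(Z')-\E f(Z)=t\sum_i\E_{x,x'}\!\int\big(f^i(x',v)-f^i(x,v)\big)
  \big(p(x,v)-p(x',v)\big)d\nu^{\otimes(\ell-1)}(v)+O(t^2).
\]
Hence
$\delta\le t\ell\sqrt k\,\E_{x,x'}[\|x-x'\|\,\|p(x,\cdot)-p(x',\cdot)\|_{L^1}]+O(t^2)$.
For any $\sigma$, the left side of \eqref{eq:disp} is at least
$\E\|Z_1'-\E[Z_1'\mid Z_1]\|^2=2t\,\E_{x,x'}\|x-x'\|^2-O(t^2)$. Divide by $t$, let
$t\to0$, and then shrink the balls. We get
$2\|z-z'\|\le C\ell\sqrt k\,\|p(z,\cdot)-p(z',\cdot)\|_{L^1}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
For a simple source, the matrices in $\Gamma$ are diagonal by Step~2 above. They preserve
the nonzero moments $\int\phi_j^3\,d\nu$, so $\Gamma=\{I\}$.

Take $c=1$. Then $T$ is the self-adjoint operator with kernel $w$, and the $\theta_j$ are
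the absolute values of its eigenvalues. Densities that agree on $\calZ^\ell$ are
identified. Since $\phi_j=T^*\chi_j/\theta_j$ with $\chi_j$ bounded,
Assumption~\ref{ass:sep} holds whenever $\|\Phi(z)-\Phi(z')\|\gtrsim\|z-z'\|$ on $\calZ$.
In that case $\Phi$ is injective and immersive on $\calZ$, so $\Psi$ exists as in the
proof of Lemma~\ref{lem:embed}.

\textit{Openness.} Under a small change of $p$, the singular values move continuously, and
the simple singular functions move continuously in $L^2$. By
$\phi_j=T^*\chi_j/\theta_j$, they also move continuously in $\|\cdot\|_1$. So the gaps,
the nonzero third moments, and the lower Lipschitz bound on $\Phi$ all persist.

\textit{Density.} If $\tilde w$ is smooth, symmetric, close to $w$, and satisfies
$\int\tilde w(z,\cdot)\,d\nu=1$ on $\calZ$, then $p+\sum_{i<j}(\tilde w-w)(z_i,z_j)$ is an
admissible density close to $p$, with pair density $\tilde w$. So it suffices to perturb
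$w$. Approximate $w-1$ and its derivatives by a symmetric polynomial, and center it in
each variable. This gives $\tilde w(z,v)=1+\sum_{a,b}W_{ab}f_a(z)f_b(v)$ on $\calZ^2$,
where $W$ is symmetric and $(f_a)$ is an orthonormal basis of the centered polynomials of
degree at most $d$ in $L^2(\nu)$. We may take $d$ as large as we like.

As $\calZ$ has three points, some set has $\nu$-measure in $(0,1/2)$. Its centered
indicator has a nonzero third moment, and polynomials are dense in $L^3(\nu)$. So for
large $d$ the cubic form $f\mapsto\int f^3\,d\nu$ is not identically zero on the span of
the $f_a$. A small rotation moves all vectors of an eigenbasis of $W$ off its zero set. A
small change of the eigenvalues makes their absolute values distinct and nonzero. These
values are less than $1$, because $\tilde w>0$. The singular functions now span all
polynomials of degree at most $d$, including the coordinates. So the source is simple.
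\end{proof}

\section{Proofs for Section~\ref{sec:bound}}

\begin{proof}[Proof of Theorem~\ref{thm:da}]
Suppose first that the target is a $\rho$-re-encoding. Put $Z'=g(X)$ and
$F(z,z')=\sum_r\epsilon_r(z)h_r(z')$, so that $\|F\|_s^+\le L\|h\|$. Since $X$ and $Y$ are
independent given $Z$, we have $\calR_T(h\circ g)=\E F(Z,Z')$. Also
$\calR_S(h\circ\sigma)=\E F(Z,\sigma(Z))$. So \eqref{eq:joint} gives the claim, with
$\sigma$ independent of $h$.

In general, take a $\rho$-re-encoding within total variation distance $\eta'>\eta$ of
$\mu_T$. Passing to it changes the target risk by at most $\eta'$ and $D_s$ by at most
$2\eta'$. Let $\eta'\downarrow\eta$ along a sequence for which the symmetries converge in
the compact group $G$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:w1}]
Let $\bar g(x)$ be a measurably chosen nearest point of $\calZ$ to $g(x)$, and let
$W=W_1(\mu_S^Z,\mu_T^Z)$. As $\mu_S^Z$ is supported on $\calZ^\ell$, we have
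$\E\|\bar g(X)-g(X)\|\le W$. So the law of $\bar g(X)$ is within $2W$ of $\mu_S^Z$, and the
risks of $h\circ g$ and $h\circ\bar g$ differ by at most $\sqrt{k\ell}\,\|h\|W$. Apply
Theorem~\ref{thm:da} to $\bar g$. The last claim follows from
$\lambda_g^*\le\calR_S(h)+\calR_T(h\circ g)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:n}]
If $\|f\|_s\le1$, then the product of $f$ with a fixed cutoff equal to $1$ on $\calZ^\ell$
has bounded $H^s$ norm. Hence $D_s\lesssim\MMD$ for laws on $\calZ^\ell$. The kernel is
bounded, so the MMD between a law and its empirical version has mean $O(n^{-1/2})$, and
changes by $O(1/n)$ when one list changes. By McDiarmid's inequality and a union bound over
the $|\calG|+1$ feature laws, with probability at least $1-\zeta$ all empirical
discrepancies are within $O(\sqrt{\log(2|\calG|/\zeta)/n})$ of the true ones. On this
event, apply Theorem~\ref{thm:da} to $\hat g$.
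\end{proof}

\section{Proofs for Section~\ref{sec:limits}}

\begin{proof}[Proof of Theorem~\ref{thm:limits}]
For a head $h$, let $\bar h=\int_Gh\circ\sigma\,d\sigma$ be its average under the Haar
probability measure. This head is $G$-invariant. Averaging is a contraction in
$L^1(\mu_S^Z)$, and it preserves smoothness because the maps $\sigma_O$ are uniformly
smooth.

(a) Take an invariant head with risk at most $\calR_G+\varepsilon/2$, approximate it in
$L^1(\mu_S^Z)$ by a smooth head, and average. The result is smooth and invariant, with
risk at most $\calR_G+\varepsilon$. Apply Theorem~\ref{thm:da}.

(b) The targets $X=\sigma(Z)$, $\sigma\in G$, all have the same unlabeled law, so the
method returns the same ranker $h$ for all of them. Its average risk over them is
$\calR_S(\bar h)\ge\calR_G$.

(c) An atomless standard probability space is isomorphic, up to null sets, to
$\{0,1\}^{\mathbb Z}$ with the uniform measure. The shift therefore gives an invertible
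$\nu$-preserving map $\tau$ whose coordinatewise action is mixing for
$\nu^{\otimes\ell}$. All targets $X=\tau^n(Z)$ have item law $\nu$, so the method returns
the same $h$ for all of them. As $n\to\infty$, its risk is
\[
  \sum_r\int(h_r\circ\tau^n)\,\epsilon_r\,p\,d\nu^{\otimes\ell}
  \longrightarrow\sum_r\Big(\int h_r\,d\nu^{\otimes\ell}\Big)\E\epsilon_r(Z)
  =\calR_{\rm rand}.
\]

(d) Let $\tilde Z$ be a copy of $Z$ independent of $(Z,Y)$, and let
$X_i=(Z_i,\tilde Z_i)$. Given $Z$, the residuals $\xi,\xi'$ are centered functions of
$\tilde Z_1$ and of its context. Their conditional correlation is at most $\theta_2$ in
absolute value, so the Cauchy--Schwarz inequality gives Definition~\ref{def:re}(ii) with
$\rho=\theta_2$. The other conditions are immediate. The encoder $g(X_i)=\tilde Z_i$ is
exactly aligned, and its output is independent of $Y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shift}]
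Let $\delta=D_s(\mu_\alpha^Z,\mu_T^Z)$, which we may assume to be small. Constants now
also depend on $a_0$ and the $\nu_q$. Let $\nu_q'$ be the law of $g(X_1)$ under type $q$,
so that $\mu_T^Z=\sum_q\beta_q(\nu_q')^{\otimes\ell}$.

We first match the types up to a permutation. By linear independence there are smooth
$f_1,\dots,f_m$ with $\int f_i\,d\nu_q=\mathbf 1[i=q]$. The vectors
$v_q=(\int f_i\,d\nu_q')_{i\le m}$ are bounded. Testing products of the $f_i$ on two and
on three items gives
\begin{equation}\label{eq:tensor}
  \sum_q\beta_qv_q^{\otimes t}=\sum_i\alpha_ie_i^{\otimes t}+O(\delta),\qquad t=2,3,
\end{equation}
where $(e_i)$ is the standard basis. By the case $t=2$, the matrix with columns $v_q$ has
least singular value $\gtrsim1$, so the basis dual to $(v_q)$ is bounded. Contracting the
case $t=3$ with the $q$-th dual vector shows that $\beta_qv_qv_q^\top$ is diagonal up to
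$O(\delta)$. Let $c_q$ be the entry of $v_q$ of largest absolute value, in position
$\pi(q)$. Then $|c_q|\gtrsim1$ and $v_q=c_qe_{\pi(q)}+O(\delta)$. The bound on the least
singular value forces $\pi$ to be a permutation. The diagonal entries of
\eqref{eq:tensor} give $\beta_qc_q^t=\alpha_{\pi(q)}+O(\delta)$ for $t=2,3$. Hence
\[
  v_q=e_{\pi(q)}+O(\delta),\qquad\beta_q=\alpha_{\pi(q)}+O(\delta).
\]
Testing $f(z_1)f_{\pi(q)}(z_2)$ for arbitrary $\|f\|_s\le1$ now gives
$D_s(\nu_q',\nu_{\pi(q)})\lesssim\delta$. Replacing one coordinate at a time, the same
bound holds for the $\ell$-fold products. Therefore
\[
  D_s\Big(\frac1m\sum_q(\nu_q')^{\otimes\ell},\ \frac1m\sum_q\nu_q^{\otimes\ell}\Big)
  \lesssim\delta.
\]

So the same channel and encoder also align the \textit{uniform} mixture.
Theorem~\ref{thm:rigid} applies to that mixture with $\rho=0$ and $\sigma=\mathrm{id}$.
Let $p$ be its density, and apply \eqref{eq:joint} to $F(z,z')\prod_ip_q(z_i)/p(z)$,
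extending the ratio smoothly from $\calZ^\ell$. As the channel does not depend on the
type, we obtain for every $q$ and $F$
\[
  |\E_qF(Z,Z')-\E_qF(Z,Z)|\lesssim\|F\|_s^+\,\delta,
\]
where $Z'=g(X)$ and $\E_q$ is expectation under type $q$. With $F=f_q(z_1')$, this says
that the $q$-th entry of $v_q$ is $1+O(\delta)$. So $\pi$ is the identity, and
$\|\alpha-\beta\|\lesssim\delta$. With $F=\sum_r\epsilon_{r,q}(z)h_r(z')$, averaging over
$q\sim\beta$ gives $|\calR_T(h\circ g)-\calR_\beta(h)|\lesssim L\|h\|\delta$. Finally,
$|\calR_\beta(h)-\calR_\alpha(h)|\lesssim\|\alpha-\beta\|\lesssim\delta$.
\end{proof}

\end{document}
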